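# The Exact Error of Upper Expectation Regression with Gaussian Covariates and Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Upper expectation regression estimates a common slope by minimizing the largest of $k$ within-group mean squared residuals. Its limit theory has kept $k$ and the dimension $d$ fixed while the group size $n$ grows. We let all three vary, for Gaussian covariates independent of the errors. For an arbitrary error array, two scalar equations give the norm of the estimation error to relative accuracy $O_P(d^{-1/4})$, uniformly in $k$, $n$ and the array. This requires that $d$ be large and at most half the degrees of freedom, and that at most $(2-\eta)d$ of the worst groups nearly tie, for a fixed $\eta>0$. With exactly $2d$ tied worst groups, no deterministic formula exists. For Gaussian errors of equal variance, we find the order of the error for all $(k,n,d)$ under the same upper bound on $d$. Over a wide range it depends on $k$ and $d$ only logarithmically. For i.i.d. errors with tail index $\alpha>2$ and $d=o(kn)$, the estimator is consistent if and only if $k=o(n^{\alpha/2-1}\max\{(n/d)^{\alpha/2},d/n\})$. For bounded errors with a power law at the endpoint, we obtain the exact constant when $n$ is fixed and $1\ll d\ll k$.

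**Keywords:** upper expectation; mini-max estimator; distribution heterogeneity; phase transition; Gaussian comparison

**MSC:** 62J05; 62E20

## 1. Introduction

Large datasets are often assembled from many sources, each with its own error distribution. The theory of sublinear expectation [1] handles such data by taking the largest expected loss over the possible distributions. In linear regression this leads to the mini-max estimator of Lin et al. [2], which minimizes the loss of the worst of $k$ groups. The same criterion is known in machine learning as group distributionally robust optimization [3], and ref. [4] gave a fast algorithm for it.

Liu [5] introduced group-specific error means and derived optimal subsampling probabilities. In both [2] and [5], $k$ and $d$ are fixed and one group has a strictly largest variance. The estimator then behaves like least squares in that group. Liu names large $k$ as an open problem. In that case many groups compete to be the worst, and the fit itself decides which ones are.

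Two other lines of work are close to this problem. With one observation per group, the estimator is the Chebyshev estimator. Ref. [6] studied its limit law for fixed $d$, and ref. [7] gave finite-sample bounds under uniform errors. Separately, refs. [8–10] characterized the error of convex M-estimators by scalar equations when the dimension is proportional to the sample size. Sharp results outside that regime include [11] for constrained least squares and [12] for minimum $\ell_1$-norm interpolation, where an inverse logarithmic error also appears. These results do not cover a maximum of group losses with unrestricted $k$ and $n$.

Our main contribution is a formula for the error whose *relative* accuracy does not depend on $k$, on $n$, or on moments of the errors. We use Gordon's inequality [13] in the two-sided manner developed in [14,15]. The expected distance to a dilated convex set, which drives the argument, is familiar from [16]. These tools confine the error to a level set of a convex function. The new step is a curvature inequality (Lemma A2), which shows that this level set is short at every scale, unless about $2d$ groups nearly tie.

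Our second contribution is to determine what a large number of groups does under Gaussian, heavy-tailed and bounded errors. The Gaussian rate and the heavy-tail criterion include the case of fixed $d$.

Section 2 introduces the model and the equations. Section 3 gives the general theorem, Section 4 treats the three classes of errors, and Section 5 concludes. All proofs are in Appendix A.

## 2. Upper Expectation Regression Model

### 2.1. Preliminaries

We observe
$$y_{ij}=\mu_i+\beta'x_{ij}+\varepsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n,$$
with $\beta\in\mathbb R^d$. The mini-max estimator is
$$\hat\beta\in\arg\min_b\ \max_{1\le i\le k}\ \min_{m_i}\ \frac1n\sum_{j=1}^n(y_{ij}-b'x_{ij}-m_i)^2. \tag{1}$$
Ref. [5] plugs in intercepts from separate within-group regressions. We minimize over the intercepts instead, which remains meaningful when $d\ge n$. Put $\nu=n-1\ge1$. All results also hold when the $\mu_i$ are known and $m_i=\mu_i$, with $\nu=n$. Write $N=k\nu$. If the minimizer is not unique, we take the centroid of the set of minimizers.

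The following assumption is in force throughout.

**Assumption 1.** The $x_{ij}$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and they are independent of the error array.

We measure the estimation error by $\|\hat\beta-\beta\|_\Sigma=|\hat h|$, where $\hat h=\Sigma^{1/2}(\hat\beta-\beta)$ and $|\cdot|$ is the Euclidean norm. Taking $\nu$ orthonormal contrasts in each group turns (1) into
$$\hat h\in\arg\min_h\max_i|e_i-X_ih|. \tag{2}$$
Here the $X_i$ are independent standard Gaussian $\nu\times d$ matrices, independent of the vectors $e_i\in\mathbb R^\nu$. Put $R_i=|e_i|$. Thus $R_i^2=\sum_j(\varepsilon_{ij}-\bar\varepsilon_i)^2$, or $\sum_j\varepsilon_{ij}^2$ when the means are known.

We write $\asymp$ and $\lesssim$ for comparisons up to constants. The notation $A\asymp_PB$ means that both $A/B$ and $B/A$ are bounded in probability.

### 2.2. Two Scalar Equations

Fix the errors. For $r,T>0$ and $g\sim N(0,I_\nu)$, define
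$$\Phi(r,T)=\frac1{r^2}\sum_{i=1}^kE\big(|e_i+rg|-T\big)_+^2,$$
$$D(r,T)=\sum_{i=1}^k\Big\{P(|e_i+rg|>T)+(\nu-1)E\Big(1-\frac T{|e_i+rg|}\Big)_+\Big\}.$$
Both functions depend on the errors only through $R_1,\dots,R_k$. Our equations are
$$\Phi(r,T)=d,\qquad D(r,T)=d. \tag{3}$$
One should think of $r$ as the estimation error and $T$ as the largest residual norm. The second equation shares the $d$ degrees of freedom among the worst groups.

**Proposition 1.** *Suppose that $d<N$, that $\max_iR_i>0$, and that fewer than $2d$ groups attain this maximum. Then (3) has a unique solution $(r_*,T_*)\in(0,\infty)^2$, and $\Phi(r,T_*)\ge d$ for all $r>0$.*

## 3. General Error Arrays

### 3.1. Theoretical Properties

Call $(r_*,T_*)\in(0,\infty)^2$ a *$u$-solution* if
$$\sqrt{\Phi(r_*,T_*)}\le\sqrt d+u\qquad\text{and}\qquad\inf_{r>0}\sqrt{\Phi(r,T_*)}\ge\sqrt d-u.$$
The solution of (3) is a $u$-solution for every $u\ge0$. Fix $\eta\in(0,1]$.

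**Assumption 2.** Every interval of length $\eta r_*$ inside $[T_*-\eta r_*,\infty)$ contains at most $(2-\eta)d$ of the numbers $R_i$.

This assumption only restricts near ties among the worst groups. It holds automatically when $k\le(2-\eta)d$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\eta$, with the following property. Fix any error array, and let $d\le N/2$ and $2\le u\le c\sqrt d$. If a $u$-solution satisfies Assumption 2, then with probability at least $1-16e^{-u^2/8}$,*
$$\left|\frac{\|\hat\beta-\beta\|_\Sigma}{r_*}-1\right|\le\frac{C\sqrt u}{d^{1/4}}.$$
*Along any sequence of such problems with $\eta$ fixed, $u\to\infty$ and $u=o(\sqrt d)$, and for any nonrandom vectors $v\neq0$,*
$$\frac{\sqrt d\;v'(\hat\beta-\beta)}{r_*\sqrt{v'\Sigma^{-1}v}}\xrightarrow{d}N(0,1).$$

Since the theorem is conditional on the errors, they may be dependent, differently distributed, or without moments. The number of groups may be arbitrarily large.

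Some restriction at $2d$ ties is unavoidable. Suppose exactly $2d$ groups share the largest value of $R_i$, and this value is positive. Up to a null event, $\hat h=0$ exactly when the origin lies in the convex hull of their gradients $X_i'e_i$. By Wendel's theorem [17], this has probability $1/2$. Hence $|\hat h|$ has no deterministic equivalent.

### 3.2. An Explicit Form

When the groups are fewer than the covariates, the expectations can be removed from (3).

**Corollary 1.** *Let $k=o(d)$ and $d\le N/2$, and take any error arrays with $\max_iR_i>0$. Put $\rho_i=(R_i^2/\nu+r^2)^{1/2}$. The system*
$$\nu\sum_i(\rho_i-\theta)_+^2=dr^2,\qquad\nu\sum_i(1-\theta/\rho_i)_+=d \tag{4}$$
*has a positive solution $(r,\theta)$, and $\|\hat\beta-\beta\|_\Sigma/r\to1$ in probability. If also $R_i^2/\nu=\bar\sigma^2i/k$, $d=o(N)$ and $\nu=o(kd)$, then*
$$r^2\sim\tfrac23\bar\sigma^2\sqrt{d/N}.$$

This last profile mirrors the uniformly distributed variances in the simulations of [5]. In the stated range, the error is of order $(d/N)^{1/4}$.

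## 4. Phase Transitions in the Number of Groups

In this section the errors are random, and limits are taken along arbitrary sequences $(k,n,d)$ satisfying the stated conditions. Assumption 2 is not needed.

### 4.1. Gaussian Errors

Let $\chi$ have the chi distribution with $\nu$ degrees of freedom. Define $z_*$, $r_G$ and $L$ by
$$kE[\chi(\chi-z_*)_+]=d,\qquad r_G^2=\frac{E(\chi-z_*)_+^2}{z_*E(\chi-z_*)_+},\qquad L=\log\Big(e+\frac{k\sqrt\nu}d\Big).$$

**Theorem 2.** *Let the errors be i.i.d. $N(0,\sigma^2)$, and let $d\le N/2$.*

*(i) Along every sequence,*
$$\sigma^{-2}\|\hat\beta-\beta\|_\Sigma^2\asymp_P\frac dN+\min\Big\{\frac d\nu,\ \frac1{\sqrt{\nu L}+L}\Big\}. \tag{5}$$

*(ii) If $d\to\infty$ and $d^2\log(ek)/\nu\to\infty$, then $\|\hat\beta-\beta\|_\Sigma/(\sigma r_G)\to1$ in probability.*

*(iii) If $\nu>2d$, the total variation distance between the law of $\hat\beta$ and that of least squares in one fixed group is at most $2d(d+\sqrt{\nu\log k}+\log k)/\nu$.*

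The theorem gives three phases.

| Range of $d$ | Order of $\sigma^{-2}\lVert\hat\beta-\beta\rVert_\Sigma^2$ | Interpretation |
|---|---|---|
| $d\lesssim\sqrt{\nu/\log(ek)}$ | $d/\nu$ | The rate of a single group |
| $\sqrt{\nu/\log(ek)}\lesssim d\lesssim k\sqrt\nu$ | $1/(\sqrt{\nu L}+L)$ | $k$ and $d$ enter only logarithmically |
| $d\gtrsim k\sqrt\nu$ | $d/N$ | The rate of pooled least squares |

For fixed $n$ and $k/d\to\infty$, we have $z_*^2\sim2\log(k/d)$, and the overshoot of $\chi$ above $z_*$ is asymptotically exponential with mean $1/z_*$. Thus, if also $d\to\infty$, the squared error is asymptotic to $\sigma^2/\log(k/d)$, whatever the group size.

### 4.2. Heavy-Tailed Errors

**Theorem 3.** *Let the errors be i.i.d. with a fixed centered law such that $P(|\varepsilon|>x)\asymp x^{-\alpha}$ for $x\ge1$, where $\alpha>2$. Suppose that $d=o(kn)$. Then $\|\hat\beta-\beta\|_\Sigma\to0$ in probability if and only if $k/k_c\to0$, where*
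$$k_c=n^{\alpha/2-1}\max\{(n/d)^{\alpha/2},\ d/n\}.$$

For fixed $d$, the criterion is $k=o(n^{\alpha-1})$. Adding groups drawn from the same distribution can therefore destroy consistency. The critical number of groups is smallest at $d=n$.

### 4.3. Bounded Errors

For $\gamma>0$ and $Z\sim N(0,1)$, put
$$G_\gamma(m)=\frac{2E(Z+m)_+^{\gamma+2}}{(\gamma+1)(\gamma+2)}.$$
Let $m_\gamma$ be the unique maximizer of $m^\gamma/G_\gamma(m)$ over $m>0$.

**Theorem 4.** *Fix $n$. Let the $R_i$ be i.i.d. with a fixed law such that $R_i\le\bar R$ and $P(R_i>\bar R-x)\sim Ax^\gamma$ as $x\downarrow0$, where $A>0$. If $d\to\infty$ and $d/k\to0$, then*
$$(Ak/d)^{1/\gamma}\,\|\hat\beta-\beta\|_\Sigma\to G_\gamma(m_\gamma)^{-1/\gamma}\quad\text{in probability}.$$

For Chebyshev regression with errors uniform on $[-1,1]$, we have $A=\gamma=1$ and $m_1\approx0.639$. The error is then asymptotic to $s_1d/k$ with $s_1\approx1.25$. This gives the exact constant, for Gaussian design, in the problem studied in [7].

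## 5. Conclusions

With many groups, the mini-max estimator can be far from the single-group approximation used in [2,5]. Outside near ties, its error in high dimension is determined by the group error norms through (3). A uniform subsample of fixed size from each group follows the same model, so the results apply to it with $n$ replaced by the subsample size.

We have assumed Gaussian covariates, a common slope and equal group sizes. The response-dependent subsampling weights of [5] are not covered. We also do not claim that the relative accuracy $d^{-1/4}$ is optimal.

## Appendix A

We first prove four lemmas. Put $\lambda=1/r$, so that
$$\Phi=\sum_iE(|\lambda e_i+g|-\lambda T)_+^2.$$
This function is convex in $\lambda$ and strictly decreasing in $T$. Primes on $\Phi$ denote derivatives in $\lambda$. Standard concentration inequalities are used as stated in [18].

**Lemma A1.** *Fix the errors, $T>0$ and $u\ge2$. Suppose that $\sqrt{\Phi(r_0,T)}\le\sqrt d-2u$ for some $r_0>0$. With probability at least $1-16e^{-u^2/8}$, $|\hat h|$ lies in the closure of the interval*
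$$I=\{r>0:\sqrt{\Phi(r,T)}\le\sqrt d+2u\}.$$

**Proof.** Stack the $X_i$ into $X$ and the $e_i$ into $e$. Let $G\in\mathbb R^N$ and $H\in\mathbb R^d$ be independent standard Gaussian vectors. Gordon's inequality [13,15] states that, for continuous $f$ and with $v,y$ ranging over the unit spheres,
$$P\big(\min\max\{y'Xv+f(v,y)\}\le0\big)\le2P\big(\min\max\{G'y+H'v+f(v,y)\}\le0\big).$$
Either variable may be the minimizing one, with the same choice on both sides.

Let $S$ be compact and convex, with support function $\sigma_S$. Taking $f=-\sigma_S(y)$ and minimizing over $v$ gives
$$P(Xv\in S\text{ for some }|v|=1)\le2P(\operatorname{dist}(G,S)\le|H|). \tag{A1}$$
If the image of the unit ball under $X$ misses $S$, separation gives a unit vector $y$ with $|X'y|+\sigma_S(y)<0$. Taking $f=\sigma_S(y)$, minimizing over $y$, and using the symmetry of $G$ gives
$$P(Xv\notin S\text{ for all }|v|\le1)\le2P(\operatorname{dist}(G,S)\ge|H|). \tag{A2}$$

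Let $K=\{y:\max_i|e_i-y_i|\le T\}$ and $\Delta(\lambda)=\operatorname{dist}(G,\lambda K)$. Then $\Delta$ is convex in $\lambda$ and 1-Lipschitz in $G$, and $E\Delta^2=\Phi$. A nonnegative 1-Lipschitz function of a standard Gaussian vector has mean within $1$ of its $L^2$ norm. Each one-sided deviation of size $u$ from that norm therefore has probability at most $e^{-u^2/8}$.

By (A2) with $S=K/r_0$, some $h$ satisfies $Xh\in K$, except with probability $4e^{-u^2/8}$. In that case $X\hat h\in K$.

Let $r_1\in(0,\infty)$ be an endpoint of $I$. Except with probability $3e^{-u^2/8}$,
$$\Delta(1/r_1)>\sqrt d+u>\max\{|H|,\Delta(1/r_0)\}.$$
By convexity, $\Delta(\lambda)>|H|$ then holds for all $\lambda$ beyond $1/r_1$, on the side away from $1/r_0$. For a compact interval $J$ of such $\lambda$, apply (A1) to the convex set $\bigcup_{\lambda\in J}\lambda K$, and let $J$ increase. Except with probability $6e^{-u^2/8}$, no $h\ne0$ with norm beyond $r_1$ satisfies $Xh\in K$. There are at most two endpoints.

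Finally, if $0\in K$, then $\Phi$ is nonincreasing in $\lambda$, so $0$ lies in the closure of $I$. $\square$

**Lemma A2.** *For $T>0$, we have $\lambda\Phi'=2(\Phi-D)$ and $\Phi''>0$. If $T\ge r\sqrt\nu/5$ and $0<\epsilon\le1/5$, then*
$$(1-\epsilon)\Phi\le\big(\tfrac12+2\epsilon\big)\,\#\{i:|R_i-T|<\epsilon r\}+C_\epsilon\lambda^2\Phi'',$$
*where $C_\epsilon$ depends only on $\epsilon$.*

**Proof.** Consider one group. Put
$$a=\lambda R_i,\quad t=\lambda T,\quad\rho=|\lambda e_i+g|,\quad\omega=(\lambda e_i+g)/\rho,\quad p=\lambda e_i'\omega,$$
and let $\phi=E(\rho-t)_+^2$. We have $\lambda\partial_\lambda\rho=p$ and $\lambda^2\partial_\lambda^2\rho=(a^2-p^2)/\rho$. Since $P(\rho=t)=0$, differentiation under the expectation gives
$$\lambda\phi'=2E(\rho-t)_+(p-t),\qquad\tfrac12\lambda^2\phi''=\kappa:=\kappa_1+\kappa_2,$$
$$\kappa_1=E[(p-t)^2;\rho>t]>0,\qquad\kappa_2=E(1-t/\rho)_+(a^2-p^2)\ge0.$$
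Apply Gaussian integration by parts to the field $(\rho-t)_+\omega$. As $g'\omega=\rho-p$,
$$E(\rho-t)_+(\rho-p)=P(\rho>t)+(\nu-1)E(1-t/\rho)_+.$$
This proves the identity for $\Phi'$. With the Cauchy–Schwarz inequality, it also gives
$$\phi\le P(\rho>t)+(\nu-1)E(1-t/\rho)_++\sqrt{\phi\kappa_1}. \tag{A3}$$

We first bound the middle term. Given $\rho$, the direction $\omega$ has density proportional to $e^{\rho p}$ on the sphere. The spherical Laplacian of $p$ is $-(\nu-1)p$, and its squared gradient is $a^2-p^2$. Integration by parts on the sphere yields
$$\rho E[a^2-p^2\mid\rho]=(\nu-1)E[p\mid\rho].$$
For $\nu=1$, both sides vanish. Hence $\kappa_2=(\nu-1)E(\rho-t)_+p/\rho^2$. Since $\nu/t^2\le25$,
$$(\nu-1)E(\rho-t)_+t/\rho^2\le\kappa_2+25\sqrt{\phi\kappa_1}.$$
For $B>1$, considering $\rho\le Bt$ and $\rho>Bt$ separately gives
$$(\nu-1)(1-t/\rho)_+\le B(\nu-1)\frac{(\rho-t)_+t}{\rho^2}+\frac{25(\rho-t)_+^2}{B(B-1)}.$$
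Insert these bounds in (A3), take $B$ large, and apply Young's inequality to $\sqrt{\phi\kappa_1}$. We obtain
$$(1-\epsilon)\phi\le P(\rho>t)+C_\epsilon\kappa. \tag{A4}$$

It remains to bound $P(\rho>t)$. Let $g_1$ be the component of $g$ along $e_i$, so that $p=a(a+g_1)/\rho$. Note that $t\ge\epsilon$.

1. If $a\le t-\epsilon$, then $t-p\ge\epsilon$. Hence $P(\rho>t)\le\kappa/\epsilon^2$.

2. If $a\ge t+\epsilon$, consider the event $g_1\ge0$, on which $\rho\ge a$ and $p\ge0$. When $p\ge a-\epsilon/2$, we have $(p-t)^2\ge\epsilon^2/4$. Otherwise $(1-t/\rho)(a^2-p^2)\ge(\epsilon/a)(\epsilon a/2)$. Thus $\kappa\ge\epsilon^2/8$, and $P(\rho>t)\le8\kappa/\epsilon^2$.

3. If $|a-t|<\epsilon$, then on $\{g_1\le-3\epsilon,\ \rho>t\}$ we have $p\le\max\{0,(t+\epsilon)(t-2\epsilon)/t\}\le t-\epsilon$. Hence $P(\rho>t)\le\frac12+2\epsilon+\kappa/\epsilon^2$.

Summing (A4) over the groups proves the lemma. $\square$

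**Lemma A3.** *Label the groups so that $R_1$ is largest. If $X_1$ has rank $d$, then*
$$|\hat h|\le2|X_1'e_1|/\lambda_{\min}(X_1'X_1).$$
*Whatever its rank, if group 1 alone attains the maximum in (2) at $\hat h$, then*
$$|\hat h|\ge|X_1'e_1|/\|X_1\|^2.$$

**Proof.** Comparison with $h=0$ gives $|e_1-X_1\hat h|\le|e_1|$, so $|X_1\hat h|^2\le2e_1'X_1\hat h$. This is the first bound. In the second case, $\hat h$ is a local minimizer of the loss of group 1, so $X_1'X_1\hat h=X_1'e_1$. $\square$

Such relabeling depends only on the errors, so it does not change the law of the $X_i$.

**Lemma A4.** *For $z\ge0$, put $\xi=(\chi-z)_+$, $\psi(z)=E\xi^2$, $Q(z)=P(\chi>z)$ and $w=1+(z-\sqrt\nu)_+$. Let $m(z)=E\xi/Q(z)$. With absolute constants,*
$$m(z)\asymp(\sqrt\nu-z)_++1/w,\qquad E\xi^j\asymp Qm^j\quad(j=2,4),$$
$$\log(e/Q)\asymp\log(e+1/\psi)\asymp w^2,\qquad\operatorname{Var}(\xi^2)\lesssim\psi/w^2.$$
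*The hazard rate of $\chi$ at $z$ is $O(w)$, and it is of order $w$ when $z\ge\sqrt\nu$.*

**Proof.** The density is $f=e^{-V}$, with mode $x_0=\sqrt{\nu-1}$. Stirling's formula gives $f(x_0)\asymp1$. The function $V$ is convex, and $1\le V''\le2$ to the right of $x_0$. For $b=z-x_0\ge0$ and $y\ge0$,
$$by+y^2/2\le V(z+y)-V(z)\le2by+y^2.$$
Integration gives $Q\asymp f(z)/(1+b)$ and $E\xi^j\asymp Q(1+b)^{-j}$ for $j=1,2,4$. Moreover, $e^{-b^2}\lesssim f(z)\lesssim e^{-b^2/2}$. For $z<x_0$, comparison with $z=x_0$ gives $Q\asymp1$ and $E\xi^j\asymp(1+x_0-z)^j$.

Since $|x_0-\sqrt\nu|\le1$, all claims except the variance bound follow. For $z>\sqrt\nu$, that bound follows from $E\xi^4\asymp\psi m^2$. For $z\le\sqrt\nu$, the Gaussian Poincaré inequality gives $\operatorname{Var}(\xi^2)\le4\psi$. $\square$

**Proof of Proposition 1.** Let $R_1$ be largest. For $T<R_1$, Jensen's inequality gives $\Phi\ge\lambda^2(R_1-T)^2$. Hence $\min_{\lambda\ge0}\Phi$ is attained and continuous in $T\in[0,R_1)$. It equals $N>d$ at $T=0$.

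At $T=R_1$, dominated convergence shows that $\Phi$ tends, as $\lambda\to\infty$, to half the number of maximal groups. This is less than $d$, so the minimum is below $d$ for some $T<R_1$. It therefore equals $d$ at some $T_*\in(0,R_1)$. The minimizing $\lambda$ is positive, because $\Phi=N$ at $\lambda=0$. Lemma A2 now gives (3).

Conversely, any solution of (3) minimizes $\Phi(\cdot,T)$, by Lemma A2. Strict monotonicity in $T$ and strict convexity in $\lambda$ give uniqueness. $\square$

**Proof of Theorem 1.** Take $c\le\eta/64$, and let $W=[r_*/2,2r_*]$. The function $T\mapsto\min_{r\in W}\sqrt{\Phi(r,T)}$ is continuous, is at least $\sqrt d-u$ at $T_*$, and tends to zero. Choose $T\ge T_*$ at which it equals $\sqrt d-2u$. Lemma A1 applies at this level, and its interval $I$ contains $r_*$. We show that $I$ is short.

The variable $|\lambda e_i+g|$ is stochastically larger than $|g|$. Thus, for $r\in I$,
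$$\sqrt k\,(\sqrt\nu-T/r)\le\sqrt{\Phi(r,T)}\le1.1\sqrt d.$$
Since $d\le k\nu/2$, this gives $T\ge r\sqrt\nu/5$.

Apply Lemma A2 with $\epsilon=\eta/16$ at any $r\in I\cap W$. The left side is at least $(1-\eta/8)d$. By Assumption 2, the counting term is at most
$$(\tfrac12+\tfrac\eta8)(2-\eta)d\le(1-\tfrac\eta4)d.$$
Therefore $\lambda^2\Phi''\ge c_\eta d$ on $I\cap W$.

In the variable $x=r_*/r\in[1/2,2]$, the second derivative of $\Phi$ is thus at least $c_\eta d/4$ on an interval containing $x=1$. On that interval, $\Phi$ varies by at most $8u\sqrt d$. Its length $l$ must satisfy $c_\eta dl^2/32\le8u\sqrt d$. For $c$ small enough, $l<1/2$. The interval then reaches neither end of $[1/2,2]$, so $I\subset W$. Lemma A1 gives the first assertion.

Replacing every $X_i$ by $X_iO$, with $O$ orthogonal, replaces $\hat h$ by $O'\hat h$. Hence $\hat h$ is spherically symmetric. A coordinate of a uniform unit vector, multiplied by $\sqrt d$, is asymptotically standard normal. The second assertion follows from the first. $\square$

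**Proof of Corollary 1.** Let $\Phi_0=\sum_i(\sqrt{\lambda^2R_i^2+\nu}-\lambda T)_+^2$. Each $|\lambda e_i+g|$ has variance at most one, so its $L^2$ distance from $\sqrt{\lambda^2R_i^2+\nu}$ is at most $\sqrt2$. Hence $|\sqrt\Phi-\sqrt{\Phi_0}|\le\sqrt{2k}$.

The function $\Phi_0$ is convex in $\lambda$. With $T=\theta\sqrt\nu$, the equations $\Phi_0=d$ and $\Phi_0'=0$ are exactly (4). A solution exists as in Proposition 1, because $\Phi_0\to0$ as $\lambda\to\infty$ at $T=\max_iR_i$. It is a $u$-solution for $u=\max\{\sqrt{2k},d^{1/4}\}$, and Theorem 1 applies with $\eta=1$.

For the example, take $\bar\sigma=1$ and write $\rho_{k-j}^2-\theta^2=(J-j)/k$ for a real number $J>0$. Dividing the two equations gives $r^2\le J/k$. Consequently,
$$(1-\theta/\rho_{k-j})_+\ge\frac{(J-j)_+}{2(k+J)},$$
and $d=o(N)$ forces $J=o(k)$. So $\theta$ and all $\rho_i>\theta$ tend to one, and (4) becomes
$$\frac\nu{2k}\sum_j(J-j)_+\sim d,\qquad\frac\nu{4k^2}\sum_j(J-j)_+^2\sim dr^2.$$
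As $kd/\nu\to\infty$, we get $J\sim2\sqrt{kd/\nu}$ and $r^2\sim J/(3k)$. $\square$

**Proof of Theorem 2.** Take $\sigma=1$ and put $\ell=\log(ek)$.

*Step 1: the order of $r_G$.* Evaluate the quantities of Lemma A4 at $z_*$. From $\nu/2\ge d/k\ge\nu-z_*\sqrt\nu$ we get $z_*\ge\sqrt\nu/2$. By log-concavity, $m(\cdot)$ is nonincreasing, so $m\le\sqrt\nu$ and $E\xi^2\le2\sqrt\nu E\xi$. Thus
$$r_G^2\le4,\qquad r_G^2\asymp m/z_*,\qquad d/k\asymp z_*Qm.$$
If $z_*\le\sqrt\nu$, then $Q\asymp1$ and $m\asymp d/(k\sqrt\nu)\gtrsim1$. Hence $L\asymp1$ and $r_G^2\asymp d/N\gtrsim\nu^{-1/2}$.

If $z_*>\sqrt\nu$, then $1/Q\lesssim k\sqrt\nu/d\lesssim w/Q$, so $L\asymp w^2$. In this case $r_G^2\asymp1/(w\sqrt\nu+w^2)$ and $d/N\lesssim Q/\sqrt\nu\lesssim r_G^2$. In both cases,
$$w^2\asymp L,\qquad r_G^2\asymp\frac dN+\frac1{\sqrt{\nu L}+L}. \tag{A5}$$

*Step 2: part (ii).* Write $s=r/\sqrt{1+r^2}$, $\bar s=\sqrt{1-s^2}$ and $q(z)=\sqrt{k\psi(z)/d}$. Averaging over the errors, and using conditional Jensen for the variance, gives
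$$E\Phi(r,T)=\frac{d\,q(T\bar s)^2}{s^2},\qquad\operatorname{Var}\Phi(r,T)\le\frac k{s^4}\operatorname{Var}\big((\chi-T\bar s)_+^2\big). \tag{A6}$$
The function $q$ is convex, being an $L^2$ norm of nonnegative convex functions. It is also log-concave, because $\psi$ is a convolution of log-concave functions.

Let $s_*$ correspond to $r_G$, so that $s_*^2\le4/5$. The definitions give
$$q(z_*)=s_*,\qquad q'(z_*)=-\bar s_*^2/(z_*s_*).$$
Fix $0<\delta<1/10$, and set $T=(1+\delta^2s_*^2/4)z_*/\bar s_*$. Log-concavity gives
$$q(T\bar s_*)\le s_*e^{-\delta^2/20}. \tag{A7}$$
For $s=(1\pm\delta)s_*$, use convexity and the inequality $1-\bar s\bar s_*-ss_*\ge(s-s_*)^2/2$ to obtain
$$q(T\bar s)\ge\frac{1-\bar s\bar s_*(1+\delta^2s_*^2/4)}{s_*}\ge s(1+\delta^2/8). \tag{A8}$$

We need an upper bound on $\Phi$ at $s_*$ and lower bounds at the two other points. By monotonicity in $T$, we may change $T$ separately at each point so that $q(T\bar s)$ equals the final bound in (A7) or (A8). Then $\psi(T\bar s)\asymp\psi(z_*)$. By Lemma A4, (A5) and (A6),
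$$\frac{\operatorname{Var}\Phi}{(E\Phi)^2}\lesssim\frac1{k\psi(z_*)L}=\frac1{ds_*^2L}\lesssim\frac{1+\sqrt{\nu/L}}d.$$
This tends to zero. Indeed, $L\ge1$ always, and $L\gtrsim\ell$ whenever $\sqrt\nu/d$ is bounded below, so $d^2L/\nu\to\infty$.

Hence, for some $c_\delta>0$ and with probability tending to one, $\Phi\le(1-c_\delta)d$ at $s_*$ and $\Phi\ge(1+c_\delta)d$ at $(1\pm\delta)s_*$. Apply Lemma A1 with $u=d^{1/4}$, and let $\delta\downarrow0$. This proves (ii). Together with (A5), it proves (5) in this regime.

*Step 3: the upper bound in (i).* After passing to subsequences, two cases remain:

- (a) $d^2\ell\lesssim\nu$;
- (b) $d$ is bounded and $\ell/\nu\to\infty$.

Put $M=\sqrt{\nu+\ell}$. In case (a), $L\lesssim\nu/d^2$, and in case (b), $L\asymp\ell$. In both, the right side of (5) has order $d/M^2$. Order the groups so that $R_1\ge\dots\ge R_k$. Lemma A4 gives $R_1\asymp_PM$ and $(R_1-\sqrt\nu)_+=O_P(\sqrt\ell)$.

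In case (a) with $\nu\to\infty$, Lemma A3 gives $|\hat h|=O_P(R_1\sqrt d/\nu)=O_P(\sqrt d/M)$. If $\nu$ is bounded, only finitely many triples occur, and the bound is immediate.

In case (b), fix $\epsilon>0$ and choose $T$ with $kQ(T)=\epsilon$. Then $T\asymp\sqrt\ell$. The convex set $\{h:\max_i|e_i-X_ih|\le T\}$ contains both $0$ and $\hat h$ with probability at least $1-\epsilon$.

Take $r=B/T$ for a constant $B$. The hazard bound gives $kQ(T\bar s)\ge\epsilon e^{cB^2}$ eventually. By (A6) and Lemma A4, $\Phi(r,T)$ has mean at least $c\epsilon e^{cB^2}/B^2$ and relative variance at most $C\epsilon^{-1}e^{-cB^2}$. For large $B$, (A1) shows that the convex set misses the sphere of radius $r$ with probability at least $1-\epsilon$. Hence $|\hat h|=O_P(1/M)$.

*Step 4: the lower bound in (i).* In both cases, $d\lesssim M/\sqrt\ell$. The variables $-\log Q(R_j)$ are exponential order statistics. The gaps between the first and the $j$th have the joint law of $\sum_{i<j}W_i/i$, with $W_i$ independent standard exponentials. The infimum over $j\ge2$ of these sums divided by $\log j$ is almost surely positive.

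The hazard rate below $R_1$ is $O_P(\sqrt\ell)$. Combining these facts with Gaussian tail bounds and a union bound, the following hold for all $j$ with probability at least $1-\epsilon$:
$$R_1^2-R_j^2\ge c_\epsilon d\log j,\qquad|X_j'e_j|\le C_\epsilon M\sqrt{d\log(ej)},$$
$$\|X_j\|\le C_\epsilon M,\qquad|X_1'e_1|\ge c_\epsilon M\sqrt d.$$
For $\delta\le1$ and $|h|\le\delta\sqrt d/M$, the squared residual norm of group $j$ differs from $R_j^2$ by at most $C_\epsilon'\delta d\log(ej)$. For small $\delta$, group 1 is therefore the only worst group on this ball. Either $\hat h$ lies outside the ball, or Lemma A3 gives $|\hat h|\ge c_\epsilon'\sqrt d/M$. This completes (i).

*Step 5: part (iii).* Let $h_i$ be the least squares solution in group $i$, and let $A_i$ be the event that group $i$ is a worst group at $h_i$. On $A_i$ we have $\hat h=h_i$, so these events are almost surely disjoint.

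Let $F_\nu$ and $f_\nu$ be the distribution function and density of $\chi^2_\nu$. The residual sum of squares of group 1 is $\chi^2_{\nu-d}$ and is independent of $h_1$. Given $h_1$, those of the other groups are independent copies of $(1+|h_1|^2)\chi_\nu^2$. Restricted to $\bigcup A_i$, the law of $\hat h$ therefore has density
$$\pi(h)=kE\,F_\nu\big(\chi^2_{\nu-d}/(1+|h|^2)\big)^{k-1}\le kE\,F_\nu(\chi_\nu^2)^{k-1}=1$$
with respect to the law of $h_1$. The total variation distance is at most $1-E\pi(h_1)$.

The variable $1/(1+|h_1|^2)$ is $\mathrm{Beta}(\frac{\nu-d+1}2,\frac d2)$, which stochastically dominates $\mathrm{Beta}(\frac{\nu-2d}2,\frac d2)$. So $\chi^2_{\nu-d}/(1+|h_1|^2)$ dominates $\chi^2_{\nu-2d}$. If $U$ is the maximum of $k$ independent $\chi_\nu^2$ variables, then
$$E\pi(h_1)\ge E\frac{f_{\nu-2d}(U)}{f_\nu(U)}=E\prod_{j=1}^d\frac{\nu-2j}U\ge\Big(\frac{\nu-2d}{EU}\Big)^d.$$
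Finally, use $\nu\le EU\le\nu+2\sqrt{\nu\log k}+2\log k$ and Bernoulli's inequality. $\square$

**Proof of Theorem 3.** Scale the error variance to one, and note that $N\asymp kn$. For fixed $\eta>0$ and $x\ge(1+\eta)\sqrt n$,
$$P(R_i>x)\asymp nx^{-\alpha},\qquad E(R_i-x)_+^2\lesssim nx^{2-\alpha}. \tag{A9}$$
The upper bounds are of Fuk–Nagaev type [19]. To check them, truncate each $\varepsilon_{ij}^2$ at $x^2/B$, at a cost of $C_Bnx^{-\alpha}$. For $2<\alpha'<\min(\alpha,4)$, Bennett's inequality bounds the probability that the truncated sum exceeds $x^2$ by $(C_Bnx^{-\alpha'})^{c_\eta B}$. Since $n\le x^2$, this is $O(x^{-\alpha})$ for large $B$. The lower bound follows from $R_i\ge\max_{j\ge2}|\varepsilon_{ij}-\varepsilon_{i1}|/\sqrt2$, or from $R_i\ge\max_j|\varepsilon_{ij}|$ when the means are known.

By the triangle inequality and Gaussian concentration, for $y\ge2\sqrt n$,
$$\Phi(r,x+ry)\le2r^{-2}\sum_i(R_i-x)_+^2+4ke^{-y^2/8}. \tag{A10}$$
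Put $M=N^{1/\alpha}$. We pass to subsequences freely, and use Lemma A1 with $u=d^{1/4}$.

*Sufficiency.* Let $k/k_c\to0$. If $d/n\to0$, the condition says $M\sqrt d/n\to0$. By (A9), $\max_iR_i=O_P(\sqrt n+M)$. Lemma A3 gives $|\hat h|=O_P((\sqrt n+M)\sqrt d/n)=o_P(1)$.

If $d/n$ is bounded below, the condition says $kn^{2-\alpha/2}=o(d)$. Together with $d=o(kn)$, it forces $n,d\to\infty$. Fix $\delta>0$, take $\eta<\delta$ small relative to $\delta^2$, and put $T=(1+3\eta)\sqrt n$. By (A9) and (A10), $\Phi(\eta,T)=o_P(d)$.

With probability tending to one, at least half the groups have $R_i^2\ge(1-\eta)n$. Then
$$\Phi(\delta,T)\ge\delta^{-2}\sum_i\big(\sqrt{R_i^2+\nu\delta^2}-T\big)_+^2\ge c_\delta kn.$$
Since $kn/d\to\infty$, Lemma A1 gives $P(|\hat h|\le\delta)\to1$.

*Necessity.* Let $k\gtrsim k_c$. Suppose first that $M\gtrsim(n+d)/\sqrt d$, so that $M\gtrsim\sqrt n+\sqrt d$. Take a large constant $B$. By (A9), with probability bounded below, one group has $R_i>3BM$ and all the others have $R_i\le BM$. Call it group 1. With conditional probability at least $1/2$,
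$$\max_i\|X_i\|\le CM,\qquad\|X_1\|^2\le C(n+d),\qquad|X_1'e_1|\ge cM\sqrt d.$$
If $|\hat h|<B/C$, group 1 is the only worst group, and Lemma A3 gives $|\hat h|\gtrsim M\sqrt d/(n+d)\gtrsim1$. In either case $|\hat h|$ is bounded below, so consistency fails.

Otherwise, we may assume $M\sqrt d/(n+d)\to0$. Since $k\gtrsim k_c$, this forces $d>n$, $M^2=o(d)$ and $N/d\gtrsim n^{\alpha/2-1}$. Put $T=(BN/d)^{1/(\alpha-2)}$. Then $T\to\infty$, and $T\ge2\sqrt n$ for large $B$. Also,
$$E\sum_i(R_i-T)_+^2\le Cd/B,\qquad ke^{-T^2/8}=o(d).$$
For large $B$, (A10) gives $\Phi(1,2T)\le d/4$ with probability at least $1/2$.

The number of groups with $R_i>3T$ is binomial, with mean of order
$$NT^{-\alpha}=\big(d/(BM^2)\big)^{\alpha/(\alpha-2)}\to\infty.$$
Thus, with probability tending to one, Jensen's inequality gives for every $r$
$$r^2\Phi(r,2T)\ge\sum_i(R_i-2T)_+^2\ge cNT^{2-\alpha}=cd/B.$$
By Lemma A1, $|\hat h|^2\ge c/(4B)$ with probability at least $1/2-o(1)$. $\square$

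**Proof of Theorem 4.** Put $b=(d/(Ak))^{1/\gamma}$, $r=sb$ and $T=\bar R-\tau b$, for fixed $s,\tau>0$. The contribution to $\Phi$ of a group with $R_i=\bar R-xb$ converges, locally uniformly in $x$, to $E(Z+(\tau-x)/s)_+^2$. It is at most $E(|g|+(\tau-x)/s)_+^2$, which is bounded and has Gaussian decay in $x\ge0$.

Moreover, $(k/d)P(\bar R-R_i<xb)$ tends to $x^\gamma$ and is at most $Cx^\gamma$. So $E\Phi/d$ converges and $\operatorname{Var}\Phi=O(d)$. Consequently, in probability,
$$\frac\Phi d\to\Phi_\infty(s,\tau):=\int_0^\infty E\Big(Z+\frac{\tau-x}s\Big)_+^2\gamma x^{\gamma-1}\,dx=s^\gamma G_\gamma(\tau/s).$$
The limit is strictly convex in $1/s$ and diverges as $s\to0$ or $s\to\infty$. This proves that $m_\gamma$ exists and is unique.

Put $s_\gamma=G_\gamma(m_\gamma)^{-1/\gamma}$ and $\tau_\gamma=m_\gamma s_\gamma$. Then $\Phi_\infty(s,\tau_\gamma)\ge1$, with equality only at $s=s_\gamma$. Given $\delta\in(0,1)$, choose $\tau$ slightly below $\tau_\gamma$, so that
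$$\Phi_\infty(s_\gamma,\tau)<1<\Phi_\infty((1\pm\delta)s_\gamma,\tau).$$
Lemma A1 with $u=d^{1/4}$ places $|\hat h|/b$ between $(1-\delta)s_\gamma$ and $(1+\delta)s_\gamma$ with probability tending to one. $\square$
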